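# Replicates Versus Time Points in Reconstructing Regulatory Networks from Time Course Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Time course experiments follow many genes in few replicates. In the graphical Granger model with $p$ genes, $T$ time points and at most $s$ parents per gene, the guarantee for the adaptively thresholded lasso needs on the order of $s\log(p/s)$ replicates, and its signal requirement does not decrease with $T$. We propose an estimator that thresholds pairwise comparisons of parent sets, and show that any number $n>s$ of replicates is enough. Given an upper bound $L$ on the order, it recovers the network and the order exactly at signal level $\{\log(pL)/((n-s)(T-L))\}^{1/2}$. No restricted eigenvalue, stability or edge density condition is imposed. Conversely, for $L\ge2$ and $n\le s-3$, every estimator has worst-case error probability at least $1/2$, however long the series, even when the noise law is known. The number of replicates required is thus determined to within three. For $n\ge 2s$ and $T\ge2L$, the signal level is also optimal up to a constant.

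**Keywords** Regulatory networks · graphical Granger causality · thresholding · replicated time series · minimax lower bounds

## 1 Introduction

A change in the expression of a regulator is followed, after some delay, by changes in its targets. Graphical Granger models describe this through a vector autoregression (VAR), whose nonzero coefficients form the regulatory network and whose order is the longest delay. Data for such a model can be increased by adding replicates or by following each replicate for longer. This study asks how far the second can substitute for the first.

Shojaie, Basu and Michailidis (2012), referred to below as S-B-M, estimate the network and the order by adaptively thresholding a lasso fit. Their Theorem 1 assumes a restricted eigenvalue (RE) condition and effects of order at least $\sqrt{s\log(pT)/n}$. It allows a multiple of $s$ false parents per gene, and identifies the order provided every active lag carries many edges. Only the last time point is used as a response. Their RE condition therefore forces $n$ to be of order at least $s\log(p/s)$, as does any condition implying uniform $\ell_1$ recovery (Foucart et al 2010).

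Later work relaxes these requirements in several ways. For a single regression, the factor $\sqrt s$ can be removed by exhaustive search (Wainwright 2009) or by multi-stage convex relaxation (Zhang 2013). For stable processes, all time points can be used; see Basu and Michailidis (2015), Kock and Callot (2015), Fattahi et al (2019) and Cubadda et al (2026).

The two results closest to ours use replicates in place of stability. Fattahi and Sojoudi (2018) recover a sparse first-order system from the last transition of each replicate. They assume mutual incoherence and need $n$ of order $s\log p$ times a squared condition number, which can grow exponentially with $T$. Tu et al (2022) show that least squares attains the rate of $nT$ independent observations, but need $n$ to be of the order of the full dimension.

We show that $s+1$ replicates suffice, whatever the number of genes and the location of the characteristic roots, and that each time point is then worth at least a constant times $n-s$ observations. Compared with S-B-M, the RE and edge density conditions are removed and the recovery is exact. When $n\ge2s$ and $T\ge2L$, the required signal is smaller by a factor of order $\sqrt{sT}$. The cost is a search over parent sets, which is polynomial in $p$ only for bounded $s$.

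We also show that $s-3$ replicates do not suffice. Nielsen (2008) and Phillips and Magdalinos (2013) found that repeated explosive roots make least squares inconsistent, and the latter authors gave a consistent instrumental variable procedure for their model. Our lower bounds start from the same phenomenon, but use a second lag to defeat every estimator.

Section 2 describes the model and the estimator and proves the main theorem. Section 3 gives the lower bounds and the resulting phase transition. Section 4 discusses what remains open.

## 2 Estimation of Regulatory Networks from Few Replicates

We first set out the model, and then introduce the estimator and establish its properties.

### 2.1 The Graphical Granger Model

We observe $n$ independent copies of $\mathbf X^1,\dots,\mathbf X^T\in\mathbb R^p$, where

$$\mathbf X^t=A^1\mathbf X^{t-1}+\dots+A^L\mathbf X^{t-L}+\varepsilon^t,\qquad t=1,\dots,T, \tag{1}$$

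and the $\varepsilon^t$ are independent $N(0,\sigma^2I_p)$. The initial vector $(\mathbf X^{1-L},\dots,\mathbf X^0)$ is centered Gaussian and independent of the noise. Its covariance is unknown and arbitrary, which covers both a stationary start and a start at zero.

The bound $1\le L\le T-1$ is chosen by the user. The order $d$ is the largest $l$ with $A^l\ne0$, or zero if there is none. The parent set of gene $i$ is $\mathrm{pa}_i=\{(j,l):A^l_{ij}\neq0\}$. We assume $|\mathrm{pa}_i|\le s$ for a known $1\le s\le pL$, and write $a_0$ for the smallest nonzero $|A^l_{ij}|$.

There are $m=T-L$ usable responses per replicate, and sums over $t$ in this section run over $L<t\le T$. Let $\mathbf Z^t=(\mathbf X^{t-1},\dots,\mathbf X^{t-L})$, and let $\mathcal Z^t$ be the $n\times pL$ matrix of its replicates. For a fixed gene $i$, (1) reads

$$y^t=\mathcal Z^t\theta+e^t,$$

where $y^t,e^t\in\mathbb R^n$ and $\theta$ has support $\mathrm{pa}_i$. We write $\mathcal F_t$ for the history of all replicates up to time $t$, and $\|\cdot\|$ for the Euclidean or spectral norm.

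### 2.2 Thresholding Methods for Network Selection

#### 2.2.1 Background

A regression pooled over time has a design that depends on past noise. The standard tool for such designs is the following inequality (Abbasi-Yadkori et al 2011, Theorem 1, applied one row at a time). Let each $W^t$ be an $\mathcal F_{t-1}$-measurable $n\times r$ matrix, and put $V=\sum_t(W^t)^\top W^t$ and $\xi=\sum_t(W^t)^\top e^t$. For any deterministic $V_0\succ0$ and $x>0$, with probability at least $1-e^{-x}$,

$$\xi^\top(V+V_0)^{-1}\xi\le\sigma^2\Big\{2x+\log\frac{\det(V+V_0)}{\det V_0}\Big\}. \tag{2}$$

Ziemann et al (2023) use this inequality to analyze best subset regression in sparse autoregressions. With the usual choices of $V_0$, the logarithm grows linearly in $T$ for an explosive process, and this cancels the benefit of a longer series. We show that $n>s$ replicates confine $V$ between two multiples of a deterministic matrix, with a ratio that depends on neither $T$ nor the dynamics.

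#### 2.2.2 The Pairwise Thresholded Estimate

Call a set $U$ of at most $s$ lagged variables a *candidate*. For $C\subseteq U$, let $\Pi^t_C$ be the projection in $\mathbb R^n$ onto the orthogonal complement of the columns of $\mathcal Z^t_C$, and define

$$\mathrm{RSS}_C(U)=\min_\beta\sum_t\big\|\Pi^t_C\,(y^t-\mathcal Z^t_{U\setminus C}\beta)\big\|^2 .$$

Thus the variables in $C$ are refitted at every time point, while those in $U\setminus C$ have one coefficient for all time points. Given a threshold $\tau$, the estimate is computed in three steps.

(i) For each gene and each pair of candidates $U,U'$, set $C=U\cap U'$ and compute
$$\Delta(U,U')=\frac{\mathrm{RSS}_C(U)-\mathrm{RSS}_C(U')}{m\,(n-|C|)}.$$

(ii) Retain $U$ if $\Delta(U,U')\le\tau^2|U\triangle U'|$ for every candidate $U'$. Let $\widehat{\mathrm{pa}}_i$ be a retained set of smallest size, or the empty set if none is retained.

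(iii) Let $\hat d$ be the largest lag that occurs in any $\widehat{\mathrm{pa}}_i$, or zero if there is none.

Testing each candidate neighborhood against its competitors is an idea used for Gaussian graphical models by Misra et al (2020) and Tirukkonda and Dasarathy (2026). Our comparison differs in two respects. It never fits the union of two candidates, which allows $n$ to be as small as $s+1$. It also removes the shared variables separately at each time point, so that the error of a comparison scales with $|U\triangle U'|$ rather than with $s$.

The dynamics enter the result through one number. Let $B$ be the $pL\times pL$ block upper triangular Toeplitz matrix with first block row $(I,-A^1,\dots,-A^{L-1})$. By (1), for $t>L$ the vector $B\mathbf Z^t-(\varepsilon^{t-1},\dots,\varepsilon^{t-L})$ is $\mathcal F_{t-L-1}$-measurable. Hence

$$\mathrm{Cov}(\mathbf Z^t\mid\mathcal F_{t-L-1})=\sigma^2(B^\top B)^{-1}. \tag{3}$$

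Define $\kappa=\min\{v^\top(B^\top B)^{-1}v:\|v\|=1,\ \|v\|_0\le2s\}$. Its positivity is automatic, since

$$\kappa\ge\|B\|^{-2}\ge\Big(1+\sum_{l<L}\|A^l\|\Big)^{-2}. \tag{4}$$

In particular, $\kappa=1$ for every model when $L=1$. The estimator does not use $\kappa$.

For $\alpha\in(0,1)$, put

$$N=(n-s)(T-L),\qquad b=\min(L,T-L),\qquad \ell=\log(8p^2L/\alpha).$$

Finally, let $FP_i=|\widehat{\mathrm{pa}}_i\setminus\mathrm{pa}_i|$ and $FN_i=|\mathrm{pa}_i\setminus\widehat{\mathrm{pa}}_i|$.

**Theorem 1 (Exact Recovery from $s+1$ Replicates)** *In model (1), with arbitrary characteristic roots and initial covariance, suppose that $n>s$ and $N\ge80\,bs\ell$. Let $\tau\ge9\sigma\sqrt{\ell/N}$ and $a_*=8\tau/(\sigma\sqrt\kappa)$. With probability at least $1-\alpha$, the following hold simultaneously for all genes and all such $\tau$.*

*(i) Type-I error: $FP_i\le FN_i$.*

*(ii) Type-II error: the squares of the missed coefficients of gene $i$ sum to at most $a_*^2FN_i$. In particular,*
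$$FN_i\le2\,\big|\{(j,l):0<|A^l_{ij}|\le\sqrt2\,a_*\}\big|.$$

*(iii) Network and order selection: if $a_0>a_*$, then $\widehat{\mathrm{pa}}_i=\mathrm{pa}_i$ for every $i$, and $\hat d=d$. For the smallest permitted $\tau$, this condition is*
$$a_0>72\sqrt{\frac{\log(8p^2L/\alpha)}{\kappa\,(n-s)(T-L)}}.$$

The proof uses a lemma on sums of Wishart matrices, in which no independence is assumed.

**Lemma 1** *Let $G_1,\dots,G_m$ have any joint law such that each $G_t$ is an $r\times r$ Wishart matrix with $\nu\ge r$ degrees of freedom and scale $\Sigma_t\succ0$. Put $V=\sum_tG_t$ and $g=\nu-r+1$. For every $x>0$ there is a deterministic $V_0\succ0$ such that, with probability at least $1-2e^{-x}$,*

$$V_0\preceq V\preceq\Lambda V_0,\qquad\text{where }\ 2\Lambda=(2r)^{11}e^{6x/g}.$$

*Proof* Put $\Gamma=\sum_t\Sigma_t$ and $R_t=\Sigma_t^{1/2}\Gamma^{-1/2}$. Then

$$\bar V:=\Gamma^{-1/2}V\Gamma^{-1/2}=\sum_tR_t^\top\bar G_tR_t,\qquad\sum_tR_t^\top R_t=I_r,$$

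where each $\bar G_t$ has the law of a Wishart matrix $\bar G$ with identity scale.

For the lower bound we use Jensen's trace inequality (Hansen and Pedersen 2003), whose short argument we include. Let $f(y)=y^{-g/4}$. For a unit vector $v$, the number $v^\top\bar Vv$ is a convex combination of the eigenvalues of the $\bar G_t$. Convexity of $f$ gives $f(v^\top\bar Vv)\le\sum_tv^\top R_t^\top f(\bar G_t)R_tv$. Summing over an eigenbasis of $\bar V$ gives $\operatorname{tr}f(\bar V)\le\sum_t\operatorname{tr}R_t^\top f(\bar G_t)R_t$. By rotational invariance, $\mathbb Ef(\bar G)$ is a multiple of the identity. Therefore

$$\mathbb E\operatorname{tr}f(\bar V)\le\mathbb E\operatorname{tr}f(\bar G)\le r\,\mathbb E(\operatorname{tr}\bar G^{-1})^{g/4}\le r^{2+g/4}\,\mathbb E(\chi^2_g)^{-g/4},$$

where the last step uses $1/(\bar G^{-1})_{jj}\sim\chi^2_g$.

The Chernoff bound $\mathbb P(\chi_g^2\le gy)\le(ey)^{g/2}$ shows that $(e\chi_g^2/g)^{-g/4}$ exceeds $z\ge1$ with probability at most $z^{-2}$. Its mean is thus at most $2$. It follows that $\mathbb E\lambda_{\min}(\bar V)^{-g/4}\le2r^2(er/g)^{g/4}$. By Markov's inequality, with probability at least $1-e^{-x}$,

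$$\lambda_{\min}(\bar V)\ge\frac g{er}(2r^2e^x)^{-4/g}\ge\frac{g\,e^{-4x/g}}{16er^9}=:\lambda_0 .$$

For the upper bound, $\operatorname{tr}\bar V/r$ is a convex combination, with deterministic weights, of $\chi^2_\nu$ variables. Hence $\mathbb E\exp\{\operatorname{tr}\bar V/(4r)\}\le2^{\nu/2}$. Since $\nu\le gr$, with probability at least $1-e^{-x}$,

$$\lambda_{\max}(\bar V)\le r(2\nu+4x)\le2gr^2e^{2x/g}=32er^{11}e^{6x/g}\lambda_0\le\Lambda\lambda_0 .$$

Take $V_0=\lambda_0\Gamma$. □

*Proof of Theorem 1* Fix a gene, write $S$ for its parent set, and fix a candidate $U\ne S$. Put

$$C=S\cap U,\quad K=S\setminus U,\quad K'=U\setminus S,\quad h=|K|+|K'|,$$
$$\nu=n-|C|,\qquad\phi=\nu/(n-s)\ge1,\qquad x=h\ell .$$

Note that $m\nu=\phi N$ and $h\le2s$. We will show that, with probability at least $1-4e^{-x}$,

$$\Delta(U,S)\ge\frac{\kappa\sigma^2}{16}\|\theta_K\|^2-\frac{76\,\sigma^2h\ell}{N}. \tag{5}$$

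*Step 1: the pooled Gram matrix.* Let

$$W^t=\Pi_C^t\,[\,\mathcal Z^t_{K'},\ \mathcal Z^t_K\theta_K\,],$$

with the last column omitted if $K$ is empty. Define $V$ and $\xi$ as in (2). The number $r$ of columns satisfies $1\le r\le h$, and

$$g=\nu-r+1\ge n-|U|\ge n-s\ge1.$$

For each $t$, the rows of $\mathcal Z^t$ are independent centered Gaussian vectors with a common covariance, which is nonsingular by (3). Conditioning on $\mathcal Z_C^t$ shows that $(W^t)^\top W^t$ is Wishart with $\nu$ degrees of freedom. Its scale is the conditional covariance of the $r$ variables given $\mathbf Z_C^t$, which is deterministic and nonsingular.

Lemma 1 now gives $V_0\preceq V\preceq\Lambda V_0$ outside an event of probability at most $2e^{-x}$. Since $\log(2r)\le\ell$ and $r/g\le\phi$,

$$r\log(2\Lambda)=11r\log(2r)+6rx/g\le17\phi x. \tag{6}$$

*Step 2: the noise.* On the event of Step 1 we have $V+V_0\preceq2V\preceq2\Lambda V_0$. By (2) and (6), outside a further event of probability at most $e^{-x}$,

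$$\xi^\top V^{-1}\xi\le2\sigma^2\{2x+r\log(2\Lambda)\}\le38\sigma^2\phi x .$$

For $\beta\in\mathbb R^{K'}$, let $v_\beta=(-\beta,1)$, again omitting the last entry if $K$ is empty. Put $H(\beta)=v_\beta^\top Vv_\beta$ and $H_*=\min_\beta H(\beta)$. The residual of $U$ at $\beta$ is $\Pi^t_Ce^t+W^tv_\beta$, while $\mathrm{RSS}_C(S)\le\sum_t\|\Pi_C^te^t\|^2$. Using $2v^\top\xi\ge-\frac12v^\top Vv-2\xi^\top V^{-1}\xi$, we obtain

$$\mathrm{RSS}_C(U)-\mathrm{RSS}_C(S)\ge\min_\beta\{H(\beta)+2v_\beta^\top\xi\}\ge\tfrac12H_*-76\sigma^2\phi x. \tag{7}$$

If $K$ is empty, this proves (5). Assume from now on that it is not, and put $w=\kappa\sigma^2\|\theta_K\|^2$.

*Step 3: the signal at a fixed $\beta$.* Let $z\in\mathbb R^{pL}$ equal $\theta_K$ on $K$, $-\beta$ on $K'$, and zero elsewhere. Given $\mathcal F_{t-L-1}$ and $\mathcal Z^t_C$, the entries of $\mathcal Z^tz$ are independent Gaussian variables. By (3), their common variance is

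$$\min_{\operatorname{supp}(c)\subseteq C}\sigma^2(z-c)^\top(B^\top B)^{-1}(z-c)\ge w,$$

because $z-c$ is supported on $S\cup U$. The projection $\Pi^t_C$ is fixed under this conditioning and has rank $\nu$. The Laplace transform of a noncentral chi-square variable is at most that of the central one, so

$$\mathbb E\big[\exp(-\|W^tv_\beta\|^2/w)\mid\mathcal F_{t-L-1}\big]\le3^{-\nu/2}\le e^{-\nu/2}.$$

Split the $m$ time points into their $b$ nonempty residue classes modulo $L$. Since $W^t$ is $\mathcal F_{t-1}$-measurable, the last bound can be iterated within each class. Hölder's inequality across the classes then gives, with $\mu=1/(bw)$,

$$\mathbb Ee^{-\mu H(\beta)}\le e^{-m\nu/(2b)}. \tag{8}$$

*Step 4: the signal at the minimizing $\beta$.* Let $H_0(\beta)=v_\beta^\top V_0v_\beta$. Average (8) over the deterministic probability density proportional to $e^{-\mu H_0(\beta)}$. By Markov's inequality, outside an event of probability at most $e^{-x}$,

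$$\frac{\int e^{-\mu(H+H_0)}\,d\beta}{\int e^{-\mu H_0}\,d\beta}\le e^{x-m\nu/(2b)} .$$

If $K'$ is empty, the integrals are read as evaluations. On the event of Step 1 we have $0\le H_0\le H$. Replacing $H+H_0$ by $2H$ and evaluating the Gaussian integrals, we find that the left side is at least

$$e^{-2\mu H_*}\Big\{\frac{\det (V_0)_{K'K'}}{\det(2V_{K'K'})}\Big\}^{1/2}\ge e^{-2\mu H_*}(2\Lambda)^{-r/2}.$$

By (6), $x\le2s\ell$ and $N\ge80bs\ell$, it follows that

$$2\mu H_*\ge\frac{m\nu}{2b}-\frac{19}2\phi x\ge\phi\Big(\frac N{2b}-19s\ell\Big)\ge\frac{m\nu}{4b}.$$

Thus $H_*\ge m\nu w/8$. Substituting in (7) and dividing by $m\nu=\phi N$ proves (5).

*Step 5: conclusion.* At most $(pL)^h$ candidates satisfy $|U\triangle S|=h$. So (5) holds for all genes and all candidates, except with probability at most

$$4p\sum_{h\ge1}(pL)^he^{-h\ell}=4p\sum_{h\ge1}\Big(\frac\alpha{8p}\Big)^h\le\alpha .$$

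This event does not involve $\tau$, and the last term of (5) is at most $\tau^2h$ in absolute value. Hence $\Delta(S,U)=-\Delta(U,S)\le\tau^2h$ for every $U$, and $S$ is retained. Consequently $|\widehat{\mathrm{pa}}_i|\le|S|$, which is (i).

Now take $U=\widehat{\mathrm{pa}}_i$, assuming $U\neq S$. Since $U$ is retained, $\Delta(U,S)\le\tau^2h$, and $h\le2|K|$ by (i). Then (5) gives $\kappa\sigma^2\|\theta_K\|^2/16\le4\tau^2|K|$, that is, $\|\theta_K\|^2\le a_*^2|K|$. At most half of the missed coefficients can therefore exceed $\sqrt2a_*$ in absolute value, which proves (ii). If $a_0>a_*$, the same inequality forces $K=\emptyset$, and (iii) follows from (i). □

We add some remarks on the scope of the theorem.

1. The setting of S-B-M is $L=T-1$, so that $m=b=1$. Part (iii) then has the known form for exhaustive search in one Gaussian regression (Wainwright 2009), and we claim no novelty for this case. The new content is the gain from $m>1$. For example, fix $s$, $L$, $\kappa$ and $a_0$. Then $n=s+1$ replicates of length $O(\log p)$ determine the network, even if it has unit or explosive roots.

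2. If $T\le2L$, each residue class in Step 3 has one element, and conditioning on the past is unnecessary. In that case $\kappa\sigma^2$ may be replaced by the smallest $2s$-sparse eigenvalue of the matrices $\mathrm{Cov}(\mathbf Z^t)$. This is the population version of the quantity $\Lambda_{\min}(2s)$ in S-B-M.

3. The order is recovered even when lag $d$ carries a single edge and intermediate lags are empty. The number of targets of a regulator matters only through $\kappa$, and not at all when $L=1$.

4. The variance need not be known. For any one gene, put $\hat\sigma^2=\min_{|U|=s}\mathrm{RSS}_U(U)/N$. Given the past, each term of $\mathrm{RSS}_U(U)/\sigma^2$ is a noncentral $\chi^2_{n-s}$ variable, and it is central when $U\supseteq S$. Chernoff bounds give $\sigma^2/2\le\hat\sigma^2\le2\sigma^2$ except with probability at most $2(pL)^se^{-N/11}\le\alpha$. The theorem therefore applies to $\tau=13\hat\sigma\sqrt{\ell/N}$, with probability at least $1-2\alpha$.

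## 3 Phase Transition in the Number of Replicates

In this section we show that the requirements of Theorem 1 on $n$ and on $a_0$ are close to necessary.

Let $\mathcal M(s,a)$ be the class of models (1) with $\sigma=1$, at most $s$ parents per gene, $a_0\ge a$ and $\sum_l\|A^l\|\le4$. By (4), $\kappa\ge1/25$ on this class. Let $\mathcal M_0(s,a)$ be the subclass started at zero. For either class, let $\mathcal R$ denote the infimum, over all estimators, of the worst-case probability that some parent set is estimated incorrectly.

**Theorem 2 (Necessity of Replicates)** *Let $T>L\ge2$ and $p\ge2s$.*

*(i) If $n\le s-3$ and $a\le1/s$, then $\mathcal R(\mathcal M(s,a))\ge1/2$.*

*(ii) If $n\le s/2-2$, then $\mathcal R(\mathcal M_0(s,a_s))\ge c_s$, where $a_s,c_s>0$ depend only on $s$.*

*(iii) For every $n$ and $a\le1$,*
$$\mathcal R(\mathcal M_0(s,a))\ge1-\frac{nTa^2/2+\log2}{\log\{(p-1)L\}}.$$

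Parts (i) and (ii) hold however large $T$ is. Part (i) uses initial states of large variance, which Theorem 1 permits. Part (ii) shows that $n$ must grow linearly with $s$ even from a start at zero. Part (iii) is the usual Fano bound. In the constructions below, genes that are not mentioned are independent white noise, and lags that are not mentioned are empty.

### 3.1 Two Networks with Opposite Directions of Regulation

*Proof of Theorem 2(i)* Take two groups $G_+,G_-$ of $q=n+1$ genes each, and work in $\mathbb R^{2q}$. Put

$$u_\pm=\mathbf 1_{G_\pm}/\sqrt{2q},\qquad u=u_++u_-,\qquad\bar u=u_+-u_-.$$

Let $\mathcal V_\pm$ be the $n$-dimensional space of vectors supported on $G_\pm$ whose entries sum to zero. Then $\mathbb R^{2q}$ is the orthogonal sum of $\mathcal V_+$, $\mathcal V_-$ and the lines through the unit vectors $u$ and $\bar u$. Let $J$ be diagonal, with entries $\pm1$ on $G_\pm$. For a sign $\omega$ and vectors $\gamma_\pm\in\mathcal V_\pm$, define

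$$A^1=J+2\omega\,u\,(u_{-\omega}-\gamma_{-\omega}/R)^\top,\qquad A^2=I .$$

Give $\gamma_\pm$ independent standard Gaussian priors on $\mathcal V_\pm$. We let $R\to\infty$ with $n$ and $T$ fixed.

The columns of $A^1$ in $G_\omega$ contain only the diagonal entry $\omega$. In the limit, the columns in $G_{-\omega}$ have off-diagonal entries $\omega/q$ and diagonal entries $-\omega(1-1/q)$, and $\|A^1\|\le1+\sqrt2$. Each gene has at most $q+2\le s$ parents, and $1/q>1/s$. So, with prior probability tending to one, the coefficients satisfy the conditions of $\mathcal M(s,a)$. On that event, every gene in $G_{-\omega}$ regulates every gene in $G_\omega$, and there is no edge in the other direction. The network thus determines $\omega$. It suffices to choose initial laws for which the two mixture distributions of the data, for $\omega=\pm1$, merge in total variation.

Let $\zeta_\pm^t$ be the projection of $\mathbf X^t$ on $\mathcal V_\pm$, and put $D^t=u^\top\mathbf X^t$ and $\bar D^t=\bar u^\top\mathbf X^t$. The model becomes

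$$\begin{aligned}
\zeta_\pm^t&=\pm\zeta_\pm^{t-1}+\zeta_\pm^{t-2}+\varepsilon_\pm^t,\\
D^t&=\omega D^{t-1}+D^{t-2}-2\omega R^{-1}\gamma_{-\omega}^\top\zeta_{-\omega}^{t-1}+\eta^t,\\
\bar D^t&=D^{t-1}+\bar D^{t-2}+\bar\eta^t,
\end{aligned}$$

with independent standard Gaussian noises. Start $\bar D$ at zero. Its conditional law given the other coordinates does not involve the parameters, so it can be ignored.

Let $\rho=(1+\sqrt5)/2$, so that $\rho^2=\rho+1$. In each replicate, draw independently standard Gaussian vectors $g_\pm\in\mathcal V_\pm$ and $Y^0\sim N(0,\rho)$. Set $Y^{-1}=0$, and define

$$Y^t=\omega Y^{t-1}+Y^{t-2}+\eta^t\quad(t\ge1),\qquad M^t=\rho^t\gamma_+^\top g_++(-\rho)^t\gamma_-^\top g_- .$$

For $t=-1,0$, take $\zeta_\pm^t=R^2(\pm\rho)^tg_\pm$ and $D^t=RM^t+Y^t$. Given the parameters, this initial law is centered Gaussian. We may reveal the initial values to the estimator. Since

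$$M^t-\omega M^{t-1}-M^{t-2}=-2\omega(-\omega\rho)^{t-1}\gamma_{-\omega}^\top g_{-\omega},$$

the solution of the recursions is

$$\zeta_\pm^t=R^2(\pm\rho)^tg_\pm+\tilde\zeta_\pm^t,\qquad D^t=RM^t+Y^t+R^{-1}\gamma_{-\omega}^\top\psi^t. \tag{9}$$

Here $\tilde\zeta_\pm$ is the solution started at zero, and $\psi^t$ is a linear function of $\tilde\zeta_{-\omega}$. Neither depends on $R$ or $\gamma_\pm$.

The process $F^t=Y^t-\omega\rho Y^{t-1}$ satisfies $F^t=cF^{t-1}+\eta^t$ with $c=-\omega/\rho$. It is stationary, because $\mathrm{Var}(F^0)=\rho=(1-c^2)^{-1}$. Put

$$E^t=Y^t-\rho^2Y^{t-2}=F^t+\omega\rho F^{t-1},\qquad t\ge1.$$

This process has variance $\rho^2$, and its autocovariance at lag $k\ge1$ is

$$\rho\,\{(1+\rho^2)c^k+\omega\rho\,(c^{k-1}+c^{k+1})\}=0.$$

So the $E^t$ are independent $N(0,\rho^2)$ variables for both signs. This is the classical device of flipping a root by an all-pass filter; see Lippi and Reichlin (1994).

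Now condition on the paths $\zeta_\pm$ in all replicates, or equivalently on all $(g_\pm,\tilde\zeta_\pm)$. Their law does not depend on $(\omega,\gamma_\pm)$. Consider the vector

$$\big(D^{-1}/R,\ D^0/R,\ (D^t-\rho^2D^{t-2})_{1\le t\le T}\big),$$

stacked over replicates. It is an invertible transformation of the $D$-paths, and the transformation is the same for both signs. Under either mixture it is conditionally centered Gaussian. By (9) and $M^t=\rho^2M^{t-2}$, its covariance converges to that of the stacked vector $(M^{-1},M^0,E^1,\dots,E^T)$.

This limit does not depend on $\omega$. It is nonsingular, because the $n$ copies of $g_\pm$ almost surely form a basis of $\mathcal V_\pm$, and the $E^t$ are independent of $\gamma_\pm$. The two conditional laws therefore merge in total variation. By bounded convergence, so do the two mixtures. □

### 3.2 Processes Started at Zero

*Proof of Theorem 2(ii)* Put $q=s-1$ and $k=q-2n\ge3$. For an orthogonal $q\times q$ matrix $Q$, take

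$$A^1=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix},\qquad A^2=I_{2q},$$

and write $\mathbf X^t=(x^t,z^t)$. Each gene has at most $s$ parents. Since $A^1$ is orthogonal, $\|A^1\mathbf X^{t-1}\|^2$ does not involve $Q$. Since it is symmetric, the cross terms in the log-likelihood telescope:

$$\sum_{t=1}^T(\mathbf X^t-\mathbf X^{t-2})^\top A^1\mathbf X^{t-1}=(\mathbf X^T)^\top A^1\mathbf X^{T-1}=(x^T)^\top Qz^{T-1}+(x^{T-1})^\top Qz^T .$$

Let $\mathcal E$ be the span of the vectors $x^{T-1},x^T$ from all replicates. It has dimension $2n$ almost surely. The likelihood is unchanged when $Q$ is replaced by $OQ$, for any orthogonal $O$ that fixes $\mathcal E$ pointwise.

Let $\pi_1$ be Haar measure on $Q$, and let $\mathbb P_1$ be the resulting joint law of $Q$ and the data. The posterior has the same invariance as the likelihood. Let $P$ be the projection on $\mathcal E^\perp$. For $O$ drawn uniformly from the matrices above, $(OQ)_{11}$ has the law of

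$$e_1^\top(I-P)Qe_1+\|Pe_1\|\,\|PQe_1\|\,\vartheta .$$

Here $e_1$ is the first coordinate vector, and $\vartheta$ is a coordinate of a uniform unit vector in $\mathbb R^k$. Since $k\ge3$, the density of $\vartheta$ is bounded by its value $f_k$ at zero. With $\Xi=(\|Pe_1\|\|PQe_1\|)^{-1}$, we obtain

$$\mathbb P_1(|Q_{11}|\le\delta\mid\text{data})\le2\delta f_k\,\mathbb E_1(\Xi\mid\text{data}).$$

The law $\mathbb P_1$ is invariant under $(Q,x,z)\mapsto(O_1QO_2^\top,O_1x,O_2z)$ for all orthogonal $O_1,O_2$. Hence $\mathcal E$ and $Q^\top\mathcal E$ are independent and uniformly distributed subspaces. It follows that $\|Pe_1\|^2$ and $\|PQe_1\|^2$ are independent $\mathrm{Beta}(k/2,n)$ variables, and $\mathbb E_1\Xi^2=\{(q-2)/(k-2)\}^2$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ determined by the data satisfies

$$\mathbb P_1(\mathcal A,\ |Q_{11}|\le\delta)\le2\delta f_k\frac{q-2}{k-2}\,\mathbb P_1(\mathcal A)^{1/2}.$$

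Divide by $\pi_1(|Q_{11}|\le\delta)\sim2\delta f_q$ and let $\delta\to0$. The conditioned prior converges weakly to the law $\pi_0$ under which $Qe_1$ is a uniform unit vector orthogonal to $e_1$, and the other columns are a uniform completion. The probability of $\mathcal A$ is continuous in $Q$ by Scheffé's lemma. The mixture $\mathbb P_0$ over $\pi_0$ therefore satisfies

$$\mathbb P_0(\mathcal A)\le K_s\,\mathbb P_1(\mathcal A)^{1/2}.$$

Since $n$ has finitely many possible values, $K_s\ge1$ can be chosen to depend only on $s$.

Let $\mathcal A$ be the event that the estimator omits the edge corresponding to $Q_{11}$ in the upper right block. This edge is absent under $\pi_0$ and almost surely present under $\pi_1$. Either $\mathbb P_1(\mathcal A)\ge1/(4K_s^2)$, or $\mathbb P_0(\mathcal A^c)\ge1/2$. Choose $a_s$ so small that both priors give the event $a_0<a_s$ probability at most $1/(8K_s^2)$. The claim follows with $c_s=1/(8K_s^2)$. □

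*Proof of Theorem 2(iii)* Consider the $(p-1)L$ models whose only edge has weight $a$ and points to gene 1 from some $(j,l)$ with $j\neq1$. Each has Kullback–Leibler divergence at most $nTa^2/2$ from the empty network. This bounds the mutual information between the data and a uniformly chosen model, and Fano's inequality gives the result. □

### 3.3 Comparison of the Bounds

Fix $\alpha<1/2$, and consider $\mathcal M(s,a)$ with $L\ge2$, $p\ge2s$, $T\ge2L$ and $a\le\min\{1/s,(Ls)^{-1/2}\}$. For such $a$, the signal condition of Theorem 1 with $\kappa=1/25$ implies $N\ge80bs\ell$. Up to constants depending only on $\alpha$, and for large $p$, exact recovery with probability $1-\alpha$ has the following requirements.

| Replicates | Necessary length | Sufficient length |
|---|---|---|
| $n\le s-3$ | no finite $T$ suffices | none |
| $n\ge s+1$ | $T\gtrsim\dfrac{\log(pL)}{n\,a^2}$ | $T\gtrsim\dfrac{\log(pL)}{(n-s)\,a^2}$ |

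The two bounds in the last row differ by the factor $n/(n-s)$. They agree in order when $n\ge(1+\epsilon)s$ for a fixed $\epsilon>0$, and for every $n>s$ when $s$ is bounded.

## 4 Discussion

Replicates and time points play different roles in network reconstruction. When the dynamics are unrestricted, the number of replicates must be about the largest number of parents of a gene, and no length of observation makes up for a shortfall. Beyond that point the two can be exchanged, and the cost of searching among $p$ genes can be paid entirely in time points. The conditions of S-B-M on restricted eigenvalues and on the number of edges per lag are not needed for this.

Several questions remain. The cases $n=s-2$, $s-1$ and $s$ are not decided. For a start at zero, the critical number of replicates is determined only to within a factor of about two. The impossibility results use two lags and explosive roots, so they do not apply to first-order or stable models.

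Finally, the estimator makes up to $p(pL+1)^{2s}$ comparisons, whereas that of S-B-M solves convex programs. Our constants are conservative, and we have not studied the method numerically. We do not know whether the guarantee of Theorem 1 can be attained in time polynomial in both $p$ and $s$.
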